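\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\err}{\mathop{\rm err}\nolimits}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\diam}{\mathop{\rm diam}\nolimits}
\newcommand{\Refine}{{\sf Refine}}
\newcommand{\Trial}{{\sf Trial}}

\title{A dual descent algorithm for quadratic-cost\\
bisubmodular flows and multiflows, and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give strongly polynomial time algorithms for two flow problems with
separable convex quadratic costs. One is the bisubmodular flow problem, for an
arbitrary bisubmodular function given by a value oracle. The other is the
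node-capacitated multiflow problem with tree-metric weights. The number of
operations is independent of all numerical data, including the quadratic
coefficients. This extends V\'egh's theorem on quadratic-cost network flows to
submodular constraints and to multiflows. Even for linear costs, it gives the
first combinatorial strongly polynomial algorithm for general bisubmodular flows.
The algorithms use the geodesic property of steepest descent for L-convex
functions to measure the distance from a dual solution to the optimal set.
Applications include strongly polynomial algorithms for quadratic-cost
submodular flows, for weighted projection onto the intersection of two
polymatroids, and for harmonic maps from weighted hypergraphs into metric trees.
\end{abstract}

\section{Introduction}

A {\em root} is a vector $\alpha \in \ZZ^n$ with $1 \leq \|\alpha\|_1 \leq 2$.
A {\em bidirected network} on $n$ nodes is a set $E$ of edges, each with a root
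$\partial e$ and finite bounds $\ell_e \leq u_e$. The {\em boundary} of
$\varphi \in \RR^E$ is $\partial \varphi := \sum_e \varphi_e \partial e$.
A function $h : \{0,\pm1\}^n \to \RR$ with $h(0)=0$ is {\em bisubmodular} if
\[
h(\chi) + h(\chi') \geq h(\chi \sqcap \chi') + h(\chi \sqcup \chi')
\]
for all $\chi,\chi'$. Here $\chi \sqcup \chi'$ is the sign vector of $\chi+\chi'$,
and $\chi \sqcap \chi'$ keeps the entries on which $\chi$ and $\chi'$ agree and is
zero elsewhere. Its polytope is
${\cal D}(h) := \{ y \in \RR^n \mid \chi \cdot y \leq h(\chi) \mbox{ for all } \chi\}$.
By a {\em cost function} we mean a function $C(t) = at + bt^2/2$ with $b \geq 0$.
Given a cost function $C_e$ on each edge, the {\em bisubmodular flow problem} is
\begin{equation}
\mbox{Minimize } \sum_{e \in E} C_e(\varphi_e) \quad \mbox{subject to} \quad
\ell \leq \varphi \leq u,\ \ \partial \varphi \in {\cal D}(h). \tag{BF}
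\end{equation}A {\em node-capacitated network} is an undirected graph $(V,E)$ with a set $S$ of
terminals, in which each nonterminal node $i$ has a capacity $c_i \geq 0$ and a cost
function $C_i$ with $a_i \geq 0$. An {\em $S$-path} $P$ joins distinct terminals
$s_P,t_P$ through nonterminal nodes. A {\em multiflow} $f$ gives a weight
$\lambda(P) \geq 0$ to each $S$-path so that the load
$f(i) := \sum_{P \ni i} \lambda(P)$ is at most $c_i$.
We are also given a finite metric tree $(\varGamma,d)$, and a vertex $q_s$ of
$\varGamma$ for each terminal $s$. The {\em multiflow problem} is
\begin{equation}
\mbox{Maximize } \sum_{P} \lambda(P)\, d(q_{s_P},q_{t_P}) - \sum_{i \in V \setminus S} C_i(f(i))
\quad \mbox{over all multiflows } f. \tag{MF}
\end{equation}
A capacity or a cost on an edge is modeled by placing a node on it, and we may
assume that no edge joins two terminals. In both problems, parallel copies of edges
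or nodes model convex piecewise quadratic costs.

The two problems meet in the work of Hirai~\cite{H18}, who gave the first
combinatorial strongly polynomial algorithm for (MF) with zero costs and a star
$\varGamma$. Each iteration of his algorithm tests the feasibility of an instance of (BF), a
problem which he singled out as natural and little studied. His test needs an
extension of $h$ to a submodular function on a doubled ground set, and such an
extension need not exist. Hirai and Ikeda~\cite{HI22} gave a feasibility criterion
for general $h$, a feasibility algorithm for extendable $h$, and a combinatorial
weakly polynomial algorithm for minimum-cost free multiflow. With linear costs,
general linear programming methods yield strongly polynomial algorithms for
multiflows~\cite{BK12}; see also~\cite{H13} for tree-metric weights.
Linear-cost submodular flows can also be found in strongly polynomial
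time~\cite{FT87,FRZ89}.

These methods do not cover quadratic costs. Both problems are solvable in polynomial
time by convex programming, and there are scaling algorithms for convex-cost network
flows and submodular flows~\cite{HS90,Iwata97}. Granot and
Skorin-Kapov~\cite{GS90} carried Tardos' method over to strictly convex quadratic
programs, but their running time depends on the length of the quadratic coefficients.
For a single polymatroid this dependence is avoided by Fujishige's decomposition
algorithm~\cite{Fuji80}. For ordinary network flows it was removed by
V\'egh~\cite{Vegh16}. As far as we know, it had not been removed for submodular flows
or for (MF).

Our main results remove it for both problems. All input numbers are rational.

\begin{Thm}\label{thm:BF}
Let $h$ be any bisubmodular function, given by a value oracle. There is a strongly
polynomial time algorithm that finds an optimal solution of {\rm (BF)} or decides
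that {\rm (BF)} is infeasible. If the costs are linear and $h,\ell,u$ are integral,
then the solution found is half-integral.
\end{Thm}

\begin{Thm}\label{thm:MF}
There is a strongly polynomial time algorithm that finds an optimal multiflow and an
optimal dual solution of {\rm (MF)}.
\end{Thm}

The algorithms are combinatorial in the same sense as V\'egh's. They use bisubmodular
function minimization, maximum submodular flow, parametric search, and Gaussian
elimination. They do not use the ellipsoid method, interior point methods, or
Diophantine approximation. The degrees of the polynomials are large, and we have not
tried to reduce them.

\paragraph{Application 1: Submodular flow and polymatroid intersection.}
Polymatroids and base polytopes are of the form ${\cal D}(h)$. Hence
Theorem~\ref{thm:BF} solves the submodular flow problem with separable convex quadratic
costs. To optimize over ${\cal D}(h_1) \cap {\cal D}(h_2)$, take the direct sum of $h_1$
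and $h_2$ on two copies of the ground set. Join the two copies of each element by an edge
whose root is the sum of their unit vectors. Thus the point of
${\cal D}(h_1) \cap {\cal D}(h_2)$ that minimizes $\sum_i w_i (y_i - z_i)^2$, for arbitrary
$w \geq 0$ and $z$, can be found in strongly polynomial time.

\paragraph{Application 2: Harmonic maps into trees.}
Consider a hypergraph with a weight $w_H > 0$ on each hyperedge $H$, some of whose
vertices are mapped to prescribed points of a metric tree. A {\em harmonic map} is an
extension $p$ to all vertices that minimizes $\sum_H w_H (\diam p(H))^2$. For graphs,
this is the discrete form of the Dirichlet problem with values in a tree~\cite{GS92}.
It is also a convex multifacility location problem in the sense of~\cite{DFL76}.

\begin{Cor}\label{cor:harmonic}
A harmonic map can be computed exactly in strongly polynomial time.
\end{Cor}

\paragraph{Application 3: Maximum multiflow of minimum quadratic cost.}
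When $\varGamma$ is a star with very long edges, (MF) gives priority to the total
flow-value $\sum_P \lambda(P)$.

\begin{Cor}\label{cor:max}
Among the multiflows of maximum total flow-value, one that minimizes $\sum_i C_i(f(i))$
can be found in strongly polynomial time.
\end{Cor}

\paragraph{Outline.}
We work with the dual problems. Although (BF) has exponentially many constraints, its
dual objective is piecewise quadratic with respect to polynomially many hyperplanes,
which we call {\em walls}. The dual of (MF) places a ball in $\varGamma$ for each node.
There, a wall is the condition that a given center lies at a given vertex.

The algorithm runs in rounds. It guesses that the walls near the current point are tight
at an optimum, and solves the problem under this guess. If the result has error
$\varepsilon$, then one of the guessed walls has slack at least $\varepsilon/{\rm poly}(n)$
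at an optimum. We then reduce the error far below $\varepsilon$, so that this wall is
never guessed again. This pattern is taken from V\'egh's trial-and-error
scheme~\cite{Vegh16}, which applies it to the arcs of a primal flow.

The main work is to estimate and reduce the error in a number of steps that does not depend
on the data. For this we use the {\em geodesic descent property} of~\cite{H15,H18}: the
number of steps of steepest descent equals the distance to the optimal set, up to an
additive constant. We round the problem around a point, at scale $\delta$, to an L-convex
function, and let steepest descent run for a fixed number of steps. If it stops, we have
a better point. If it does not, the error is large compared with $\delta$. Megiddo's
parametric search~\cite{Megiddo79} finds a scale at which the answer changes.
For multiflows, the rounding alters the metric of the tree. We therefore prove a proximity
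theorem that compares optimal ball locations under two different tree metrics.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:dual} treats the dual problems
and the recovery of flows from them. Section~\ref{sec:algo} gives the algorithm.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
We write $\|\cdot\|$ for the $l_\infty$-norm, $t^+$ for $\max\{t,0\}$, and $G'(x;g)$ for a
directional derivative. Every convex function $\psi : \RR \to \RR \cup \{\infty\}$ in this
paper is closed and has finitely many pieces, each of degree at most two. In particular, it has a
subgradient at every point of its domain. Its one-sided derivatives are $\psi'_-$ and
$\psi'_+$.

\paragraph{Linear algorithms.}
We call integers, the coefficients $b$, and numbers of polynomial length computed from
them {\em constants}. All other numbers, such as linear costs, capacities, lengths and
values of $h$, are {\em data}. An algorithm is {\em linear} if all it does with data is to
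add, subtract and compare them, and to multiply them by constants. An algorithm is
{\em efficient} if it is linear and its number of steps is polynomial in the numbers of
nodes, edges and tree vertices.

Each step of a linear algorithm lengthens the coefficients of the computed linear
combinations by only a polynomial number of bits. Hence efficient algorithms are strongly
polynomial. An efficient algorithm can also be run on data $u + v\epsilon$ with a symbolic
$\epsilon$, by comparing lexicographically. Its output is then affine in $\epsilon$, and is correct
for all sufficiently small $\epsilon>0$. The same holds for a symbolic large number.

\subsection{Bisubmodular polytopes}

Let $\hat h(x) := \max \{ x \cdot y \mid y \in {\cal D}(h)\}$. We use the following facts;
see \cite[Section 3.5 (b)]{FujiBook} and~\cite{ACEP20}. The function $\hat h$ agrees with
$h$ on $\{0,\pm1\}^n$. It is linear on each chamber of the arrangement of the hyperplanes
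$\alpha \cdot x = 0$, where $\alpha$ ranges over the roots. The greedy algorithm finds the
maximizing vertex for a chamber efficiently. A polytope has the form ${\cal D}(h)$ if and only
if all its edges are parallel to roots. Hence this class is closed under faces, products and Minkowski sums.
McCormick and Fujishige~\cite{MF10} gave a fully combinatorial strongly polynomial algorithm
for minimizing a bisubmodular function; it is efficient in our sense.

As a linear objective moves along a generic segment, its maximizer moves along edges of the
polytope. This gives the following fact.
\begin{itemize}
\item[($*$)] If $x,x'$ are generic and $y,y'$ are their maximizers over ${\cal D}(h)$, then
$y'-y$ is a nonnegative combination of roots $\alpha$ with
$\alpha \cdot x < 0 < \alpha \cdot x'$.
\end{itemize}

\subsection{Steepest descent}

The hyperplanes $z_i \in \ZZ$ and $z_i \pm z_j \in 2\ZZ$ $(i \neq j)$ cut $\RR^n$ into
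simplices with integral vertices. This is the {\em Union Jack triangulation};
see~\cite{Fuji14}. We need two forms of the geodesic descent property.

\begin{Thm}[\cite{H15}]\label{thm:sda1}
Let $N \geq 2$ be an integer. Let $g$ be convex on the box $\|z\| \leq 3N$ and affine on each
simplex of the Union Jack triangulation in this box. There is a linear algorithm, polynomial in
$n$ and $N$, that evaluates $g$ at integral points and does one of the following.
It finds a minimizer $z$ with $\|z\| \leq N+2$, or it correctly reports that there is no
integral minimizer with $\|z\| \leq N$.
\end{Thm}

To obtain this form from~\cite{H15}, take integral $z,z'$. Round the fractional entries of
$(z+z')/2$ once to even and once to odd integers. No hyperplane of the triangulation strictly
separates the two results, so their $g$-values add up to $2g((z+z')/2) \leq g(z)+g(z')$.
Thus $g$ is alternating L-convex. By \cite[Lemma 2.4, Theorems 2.5 and 2.6]{H15}, steepest
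descent from $0$ reaches an integral minimizer within $D+2$ unit moves, where $D$ is the
distance to the nearest one. Each move takes two bisubmodular minimizations. We abort it if
it has not stopped after $N+2$ moves.

For the second form, let $\varGamma$ have unit edges and degree at most three. Let a network
have capacities $c_i \geq 0$ and positive even edge-costs $a_{ij}$. Consider
\begin{equation}\label{eqn:linear}
\mbox{Minimize } \sum_{i \in V \setminus S} 2c_i r_i \quad \mbox{subject to} \quad
d(p_i,p_j) \leq r_i + r_j + a_{ij} \ \ (ij \in E),
\end{equation}
where $p_i$ is any point of $\varGamma$, $r_i \geq 0$, and $(p_s,r_s) = (q_s,0)$ for $s \in S$.
In a {\em grid solution}, each $(p_i,r_i)$ consists of a vertex and an integer, or of the midpoint
of an edge and half an odd integer. We put
\begin{equation}\label{eqn:dist}
\dist((p,r),(p',r')) := \max_i \, \bigl( d(p_i,p'_i) + |r_i - r'_i| \bigr).
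\end{equation}

\begin{Thm}[\cite{H18}]\label{thm:sda2}
Let a feasible grid solution $x^0$ and a positive integer $N$ be given. There is a linear
algorithm, polynomial in $N$ and in the sizes of the network and of $\varGamma$, that does one of
the following. It finds an optimal solution of {\rm (\ref{eqn:linear})} within distance $N+2$ of
$x^0$, or it correctly reports that no optimal grid solution is within distance $N$ of $x^0$.
\end{Thm}

This is the dual descent of~\cite{H18}, started at $x^0$ and aborted as above; see Theorems 3.1
and 3.5 and Proposition 4.4 there. Each move is one maximum submodular flow computation, for
which~\cite{FZ92} needs only additions and comparisons. In~\cite{H18}, infinite paths are attached
to the leaves of $\varGamma$. Projecting the output back to $\varGamma$ keeps it optimal and does
not increase its distance from $x^0$.

\subsection{Proximity}

Two convex functions $\psi,\tilde\psi$ on $\RR$ are {\em $\eta$-close} if each subgradient of
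either one, at any point $t$, is a subgradient of the other at some point within $\eta$ of $t$.
For instance, the indicator functions of two intervals are $\eta$-close if their corresponding
ends differ by at most $\eta$. If $t$ and $\tilde t$ lie in the respective domains, then
monotonicity of subgradients gives
\begin{equation}\label{eqn:close}
\tilde t > t + \eta \quad \Longrightarrow \quad
\psi'_+(t) \leq \tilde\psi'_-(\tilde t), \ \mbox{and both are finite}.
\end{equation}
The same holds with the two functions exchanged.

The next lemma uses the gap argument that underlies the proximity theorems for L-convex
functions~\cite{MurotaBook,H15}. Its bound does not involve slopes or curvatures.

\begin{Lem}\label{lem:prox}
Let $G(x) = \hat h(x) + \sum_k \psi_k(\alpha_k \cdot x)$ and
$\tilde G(x) = \hat h(x) + \sum_k \tilde\psi_k(\alpha_k \cdot x)$ be functions on $\RR^n$, where
each $\alpha_k$ is a root and $\psi_k,\tilde\psi_k$ are $\eta$-close. Suppose that both functions
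have minimizers. Then every minimizer $x$ of $G$ is within $n\eta$ of a minimizer of $\tilde G$.
\end{Lem}
\begin{proof}
Take a minimizer $\tilde x$ of $\tilde G$ for which $v := \tilde x - x$ has the least $l_1$-norm,
and suppose that $\|v\| > n\eta$. In the sorted list of $0,|v_1|,\ldots,|v_n|$, two consecutive
numbers differ by more than $\eta$. Let $g_i$ be the sign of $v_i$ if $|v_i|$ is above this gap,
and let $g_i := 0$ otherwise. Put $x_\theta := \tilde x - \theta g$. For all small $\theta \geq 0$ and
every root $\alpha$,
\begin{equation}\label{eqn:conformal}
\alpha \cdot g > 0 \quad \Longrightarrow \quad \alpha \cdot (x_\theta - x) > \eta .
\end{equation}
Indeed, if $\alpha \cdot g>0$, then one summand of $\alpha \cdot v$ is positive and above the gap.
The other summand, if there is one, is positive or has absolute value below the gap.

We claim that $G'(x;g) + \tilde G'(x_\theta;-g) \leq 0$, and that this holds term by term. For the
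terms $\psi_k$, apply (\ref{eqn:conformal}) to $\pm\alpha_k$ and use (\ref{eqn:close}). The
finiteness in (\ref{eqn:close}), for $\theta=0$, also shows that $\tilde G(x_\theta) < \infty$ for
small $\theta$. For the term $\hat h$, take generic points very close to $x + \theta' g$ and
$x_\theta - \theta' g$, for a small $\theta'>0$. Their maximizers $y,y'$ satisfy
$g \cdot y = \hat h'(x;g)$ and $g \cdot y' = -\hat h'(x_\theta;-g)$. By ($*$) and
(\ref{eqn:conformal}), $y'-y$ is a nonnegative combination of roots $\alpha$ with
$\alpha \cdot g \geq 0$. Thus $g \cdot y \leq g \cdot y'$, and the claim follows.

Since $G'(x;g) \geq 0$, the value $\tilde G(x_\theta)$ is nonincreasing for small $\theta$. So
$x_\theta$ is a minimizer that is closer to $x$, a contradiction.
\end{proof}

A finite convex function $\psi$ is {\em simple} in either of two cases: it is the maximum of two affine functions, or
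$\psi'$ is continuous, affine on a bounded interval, and constant on each side of that interval. The kink, or the
ends of the interval, are its {\em breakpoints}. We represent $\psi$ by its breakpoints and its derivative; the
second derivative is a constant in our sense.

The {\em sample} of a simple function $\psi$ on $t_0 + 2\delta\ZZ$ is the piecewise linear function,
defined up to an additive constant, whose slope between consecutive points of $t_0+2\delta\ZZ$ is the
value of $\psi'_+$ at their midpoint. It is $\delta$-close to $\psi$. Indeed, the slopes that $\psi$ takes
between two consecutive midpoints are the subgradients of the sample at the point halfway between them.
The sample differs from $\psi$ by a bounded function.

\section{Flows and potentials}\label{sec:dual}

\subsection{Bisubmodular flow}

Put $\psi_e(t) := \max \{ -t\varphi - C_e(\varphi) \mid \ell_e \leq \varphi \leq u_e \}$. This is a simple
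function, with breakpoints $-C'_e(u_e)$ and $-C'_e(\ell_e)$. The Fenchel dual of (BF) is
\begin{equation}
\mbox{Minimize } G(x) := \hat h(x) + \sum_{e \in E} \psi_e(\partial e \cdot x) \quad \mbox{over } x \in \RR^n.
\tag{BD}
\end{equation}
Suppose that (BF) is feasible. By duality for convex quadratic programs, $G$ has a minimizer $x$.
Moreover, $\varphi$ is optimal for (BF) if and only if the following conditions hold.
\begin{itemize}
\item[(b1)] Each $\varphi_e$ attains the maximum that defines $\psi_e(\partial e \cdot x)$.
\item[(b2)] $\partial\varphi$ lies in the face of ${\cal D}(h)$ that maximizes $x$.
\end{itemize}

\begin{Lem}\label{lem:feasible}
There is an efficient algorithm that tests the feasibility of {\rm (BF)} and finds its
lexicographically largest feasible solution. Given a minimizer of {\rm (BD)}, the lexicographically
largest optimal solution can also be found efficiently.
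\end{Lem}
\begin{proof}
The problem is feasible if and only if the polytope ${\cal D}(h) - \sum_e [\ell_e,u_e]\,\partial e$
contains $0$. This polytope is ${\cal D}(\kappa)$ for the bisubmodular function
\[
\kappa(\chi) := h(\chi) + \sum_{e} \max \{ -\ell_e\, \chi \cdot \partial e,\ -u_e\, \chi \cdot \partial e\}.
\]
So feasibility means $\min \kappa \geq 0$. This is the criterion of \cite[Theorem 2.4]{HI22}.

Assume feasibility, and let $\kappa_e$ be $\kappa$ without the term of $e$. A value
$t \in [\ell_e,u_e]$ of $\varphi_e$ extends to a feasible solution if and only if
$t\,\partial e \in {\cal D}(\kappa_e)$. The largest such $t$ is the minimum of $u_e$ and the ratios
$\kappa_e(\chi)/(\chi \cdot \partial e)$ with $\chi \cdot \partial e > 0$. Fixing $\chi$ on the support of
$\partial e$ fixes the denominator and leaves a bisubmodular function. So a bounded number of
minimizations gives $t$. Set $\ell_e := u_e := t$, and go on to the next edge.

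Finally, (b1) confines each $\varphi_e$ to an interval. The face in (b2) is a bisubmodular polytope,
whose function is evaluated by the greedy algorithm. Thus (b1) and (b2) form a feasibility problem of
the same kind.
\end{proof}

\subsection{Node-capacitated multiflow}

An instance of (MF) is {\em nondegenerate} if every $a_i$ is positive and $\varGamma$ has degree at
most three. When we discuss (MF), $n$ denotes the total number of nodes of the network and vertices
of $\varGamma$.

A {\em potential} $(p,r)$ consists of points $p_i$ of $\varGamma$ and radii $r_i \geq 0$ such that
\[
d(p_i,p_j) \leq r_i + r_j \quad (ij \in E), \qquad (p_s,r_s) = (q_s,0) \quad (s \in S).
\]
Distances between potentials are given by (\ref{eqn:dist}). Put
$\psi_i(r) := \max\{ 2rt - C_i(t) \mid 0 \leq t \leq c_i\}$. This function is simple and nondecreasing,
and it vanishes for $r \leq a_i/2$. The dual of (MF) is
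\begin{equation}
\mbox{Minimize } \sum_{i \in V \setminus S} \psi_i(r_i) \quad \mbox{over all potentials } (p,r). \tag{MD}
\end{equation}

This is derived as in the linear case~\cite{H13}. Quadratic programming duality gives the same
objective, with the constraints $r \geq 0$ and $\sum_{i \in P} 2r_i \geq d(q_{s_P},q_{t_P})$ for all
$S$-paths $P$. These constraints say that $s \mapsto q_s$ is nonexpansive when each edge $ij$ has length
$r_i+r_j$. Pairwise intersecting balls of a tree have a common point, so this map extends to a
nonexpansive map $p$ on $V$. Hence (MF) and (MD) have the same value. For an optimal $(p,r)$, a multiflow
$f$ is optimal if and only if the following conditions hold.
\begin{itemize}
\item[(m1)] If $\lambda(P) > 0$, then every edge $ij$ of $P$ is {\em tight}, that is,
$d(p_i,p_j) = r_i+r_j$. Moreover, the points $p_i$ along $P$ lie in order on a geodesic.
\item[(m2)] Each $f(i)$ lies in the interval $J_i$ of those $t$ that attain the maximum defining
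$\psi_i(r_i)$.
\end{itemize}
The distance function of a tree is convex along geodesics~\cite{DFL76}. So a local optimum of (MD), or
of any variant of it used below, is a global optimum.

\begin{Lem}\label{lem:recover}
For a nondegenerate instance, an optimal multiflow can be found efficiently from an optimal potential.
\end{Lem}
\begin{proof}
We follow \cite[Section 3.1]{H18}. Delete the edges that are not tight. Also delete the nonterminal nodes
with $r_i = 0$, for which $J_i = \{0\}$. Every remaining edge $ij$ has $p_i \neq p_j$. The edges $ij$ at a
node $i$ therefore fall into three classes, possibly empty, according to the direction of $p_j$ from
$p_i$. For edge weights $\zeta \geq 0$, let $z_1,z_2,z_3$ be the class sums at $i$. Put
$T_{12} := (z_1+z_2-z_3)/2$, and define $T_{13}$ and $T_{23}$ in the same way. By (m1) and (m2), the edge
loads of an optimal multiflow satisfy
\begin{equation}\label{eqn:node}
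T_{12},\,T_{13},\,T_{23} \geq 0, \qquad T_{12}+T_{13}+T_{23} \in J_i
\end{equation}
at every nonterminal node. These conditions define the convex hull of the points
$(t,t,0)$, $(t,0,t)$, $(0,t,t)$ with $t \in J_i$, and its edges are parallel to roots. So
Lemma~\ref{lem:feasible}, with edge bounds $[0,\max_i c_i]$, finds a solution $\zeta$ of (\ref{eqn:node}).

To decompose $\zeta$, start with an edge of positive weight. If it enters a nonterminal node in class $k$,
then $T_{kl}>0$ for some $l \neq k$, and class $l$ contains an edge of positive weight. Continue in this way in both
directions. The image of the walk in $\varGamma$ never turns back, so the walk is an $S$-path satisfying
(m1). Give it the least of the values $\zeta_e$ and $T_{kl}$ that it uses, and subtract it from $\zeta$.
One of these values becomes zero, and none increases. After at most $|E|+3n$ paths we have $\zeta=0$, and the
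resulting multiflow satisfies (m2).
\end{proof}

\paragraph{Coordinates on segments.}
Suppose that each $p_i$ is confined to a geodesic segment $I_i$ of $\varGamma$, possibly a single point,
with $I_s = \{q_s\}$ for terminals. For each of the two ends $u$ of $I_i$, put
\[
\xi_{i,u} := r_i + d(u,p_i).
\]
Let $I_i=[u,w]$. Two numbers $\xi_{i,u},\xi_{i,w}$ arise from a point of $I_i$ and a real $r_i$ if and only
if $|\xi_{i,u} - \xi_{i,w}| \leq d(u,w)$. In that case $2r_i = \xi_{i,u}+\xi_{i,w}-d(u,w)$. In these coordinates,
(\ref{eqn:dist}) is the $l_\infty$-distance.

For ends $u$ of $I_i$ and $v$ of $I_j$, we have $d(u,v) \leq d(u,p_i) + d(p_i,p_j) + d(p_j,v)$. Equality
holds for some choice of the ends, because the geodesic from $p_i$ to $p_j$ can be prolonged to an end of
each segment. Hence, for any number $\sigma$,
\begin{equation}\label{eqn:anchor}
d(p_i,p_j) \leq r_i+r_j+\sigma \quad \Longleftrightarrow \quad
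\xi_{i,u} + \xi_{j,v} + \sigma \geq d(u,v) \ \mbox{ for all ends } u,v.
\end{equation}
The coordinates of a terminal are zero. Writing constraints as indicator functions, we see that (MD)
restricted to the segments has the form in Lemma~\ref{lem:prox}, with $h=0$ and at most $2n$ variables.

An {\em $\eta$-perturbation} of (MD) is obtained by three changes.
\begin{itemize}
\item The metric $d$ is replaced by another tree metric $d^\sharp$ on the same set of points, with the same
geodesic segments and with $|d^\sharp - d| \leq \eta$.
\item The edge constraints become $d^\sharp(p_i,p_j) \leq r_i+r_j+\sigma_{ij}$, where $|\sigma_{ij}| \leq \eta$.
\item Each $\psi_i$, taken with domain $[0,\infty)$, is replaced by an $\eta$-close function that is
nondecreasing on its domain.
\end{itemize}
Such a problem has an optimal solution, since large radii can be truncated.

\begin{Prop}\label{prop:tree}
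Every optimal solution of {\rm (MD)} is within distance $O(n\eta)$ of an optimal solution of any given
$\eta$-perturbation, and conversely.
\end{Prop}
\begin{proof}
Let $(p,r)$ and $(p^\sharp,r^\sharp)$ be optimal for the two problems. Restrict both problems to the segments
$I_i := [p_i,p_i^\sharp]$, and write each in its own coordinates. Each restricted problem contains an optimal
solution of the unrestricted one, so all its optimal solutions are globally optimal. By (\ref{eqn:anchor}) and
the formula for $r_i$, corresponding terms of the two restricted problems are $3\eta$-close. By
Lemma~\ref{lem:prox}, the restricted perturbation has an optimal solution whose coordinates are within $6n\eta$
of those of $(p,r)$. The change of metric adds $O(\eta)$ to the distance. The converse is symmetric.
\end{proof}

\section{Algorithm}\label{sec:algo}

\subsection{Dual descent algorithm}\label{subsec:scheme}

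We first describe the part that is common to (BD) and (MD). For a feasible dual solution $x$, let $\err(x)$
be its distance to the optimal set, which is assumed to be nonempty. There are $W$ {\em walls} $w$, each with a
nonnegative $1$-Lipschitz {\em slack} function $s_w$. There is also an integer $K \geq 50$. Both $W$ and $K$
are polynomially bounded. We need two efficient subroutines.

The first, $\Refine(x,\varDelta)$, takes any $x$ and $\varDelta > 0$. It either fails or returns a point $x'$.
\begin{itemize}
\item[(R1)] If $\err(x) \leq \varDelta$, then it does not fail.
\item[(R2)] Whenever it returns $x'$, we have $\err(x') \leq \varDelta/2$ and $\dist(x,x') \leq 5\varDelta$.
\end{itemize}

The second, $\Trial(x,\tau)$, is called when $\err(x) \leq \tau$ and no slack $s_w(x)$ lies in $(\tau,K^3\tau]$.
A wall is {\em near} if $s_w(x) \leq \tau$. The subroutine returns a point $\hat x$.
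\begin{itemize}
\item[(T1)] $\dist(x,\hat x) \leq K\tau$.
\item[(T2)] Every optimal $x^*$ with $\dist(x,x^*) \leq K^2\tau$ satisfies $\err(\hat x) \leq K \gamma(x^*)$.
Here $\gamma(x^*)$ is the largest slack at $x^*$ of a near wall, or $0$ if no wall is near.
\end{itemize}

\begin{Lem}\label{lem:search}
Given $x$ and a positive $\varDelta_0 \geq \err(x)$, we can efficiently either conclude that $x$ is optimal, or
find a positive $\delta \leq \min\{\varDelta_0,\, 2\err(x)\}$ for which $\Refine(x,\delta)$ does not fail.
\end{Lem}
\begin{proof}
We use parametric search, taking into account that the outcome of $\Refine$ need not be monotone in its second
argument. Maintain an interval $(\delta_-,\delta_+)$, initially $(0,\varDelta_0)$, such that $\Refine$ succeeds
at $\delta_+$, and fails at $\delta_-$ unless $\delta_-=0$. Run $\Refine(x,\delta)$ with a symbolic $\delta$ in
this interval. By linearity, each comparison asks for the sign of an affine function of $\delta$. If this
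function changes sign in the interval, run $\Refine$ at its zero, and make that zero the new $\delta_+$ or
$\delta_-$ according to the outcome. This decides the comparison.

At the end, the outcome is the same throughout the open interval. If it is failure, then
$\err(x) \geq \delta_+$ by (R1), and we return $\delta_+$. If it is success and $\delta_->0$, then
$\err(x) > \delta_-$, and we return $\min\{2\delta_-,(\delta_-+\delta_+)/2\}$. If it is success and
$\delta_-=0$, then (R2) gives $\err(x) \leq 6\delta$ for arbitrarily small $\delta$, so $x$ is optimal.
\end{proof}

Let $T$ be the least integer with $2^T \geq K^{3W+4}$.
\begin{description}
\item[Algorithm 1:] Dual descent algorithm
\item[Input:] A feasible dual solution $x$ and a positive number $\varDelta \geq \err(x)$.
\item[Output:] An optimal dual solution.
\item[Step 1:] Choose $\tau \in \{K^{3j}\varDelta \mid j=0,\ldots,W\}$ such that no slack $s_w(x)$ lies in
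$(\tau,K^3\tau]$. Let $\hat x \leftarrow \Trial(x,\tau)$.
\item[Step 2:] Apply Lemma~\ref{lem:search} to $\hat x$ and $2K\tau$. If it concludes that $\hat x$ is
optimal, then output $\hat x$ and stop. Otherwise it returns a number $\delta$.
\item[Step 3:] Let $(x,\varDelta) \leftarrow (\hat x,\delta)$. Perform the update
$(x,\varDelta) \leftarrow (\Refine(x,\varDelta),\varDelta/2)$ exactly $T$ times, and go to step 1.
\end{description}
In step 1, there are $W+1$ disjoint intervals and only $W$ slacks, so $\tau$ exists. In step 2,
$\err(\hat x) \leq 2K\tau$ by (T1). In step 3, the first call succeeds by the choice of $\delta$. After it,
(R1) and (R2) maintain $\err(x) \leq \varDelta$.

\begin{Thm}\label{thm:scheme}
Algorithm 1 stops within $W+1$ rounds. In particular, it is efficient.
\end{Thm}
\begin{proof}
Suppose that $W+1$ rounds are completed without stopping. Let $x_t,\tau_t,\hat x_t,\delta_t$ be the values in
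steps 1 and 2 of round $t$. By the choice of $T$,
\[
\tau_{t+1} \leq K^{3W} 2^{-T}\delta_t \leq \delta_t/K^4 \leq \tau_t/2 .
\]
Round $t$ moves the current point by at most $K\tau_t + 10\delta_t \leq 21K\tau_t$. Let $x^*$ be an optimal
solution nearest to the final point. Then, for every $t \leq W+1$,
\[
\dist(x_t,x^*) \leq 42K\tau_t + \tau_t \leq K^2\tau_t .
\]
By (T2), some wall $w_t$ that is near in round $t$ satisfies
\[
s_{w_t}(x^*) \geq \err(\hat x_t)/K \geq \delta_t/(2K).
\]
On the other hand, a wall that is near in a later round $t'$ has slack at most
$(K^2+1)\tau_{t'} \leq 2\delta_t/K^2 < \delta_t/(2K)$ at $x^*$. Thus $w_1,\ldots,w_{W+1}$ are distinct,
which is impossible.
\end{proof}

\subsection{Implementation for bisubmodular flow}

\begin{Prop}\label{prop:BD}
Consider {\rm (BD)} with arbitrary simple functions $\psi_e$. If $G$ has a minimizer, then one can be found
efficiently.
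\end{Prop}
\begin{proof}
We use the $l_\infty$-distance and $K := 50n^2$. The walls are the hyperplanes $\alpha \cdot x = 0$ for roots
$\alpha$, and the hyperplanes $\partial e \cdot x = \beta$ for breakpoints $\beta$ of $\psi_e$. The slack of a
wall $\alpha \cdot x=\beta$ is $|\alpha \cdot x-\beta|/2$.

{\em Initial point.} Let $\eta>0$ bound the absolute values of all breakpoints. Replace each $\psi_e$ by the
positively homogeneous function with the same two extreme slopes. The new function is $\eta$-close to $\psi_e$,
and $G$ changes by a bounded amount. The new objective is homogeneous and bounded below, so $0$ minimizes it.
By Lemma~\ref{lem:prox}, $\err(0) \leq n\eta$.

{\em The subroutine $\Refine(x,\varDelta)$.} Put $N := 8n$ and $\delta := 2\varDelta/N$. Sort the numbers
$0,|x_1|,\ldots,|x_n|$. Round each gap of length at most $10N\delta$ up to a multiple of $2\delta$, and keep the
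other gaps. The rounding takes $O(N)$ comparisons per gap. With the original signs, the new gaps define a point
$x^\circ$ with $\|x^\circ - x\| \leq 2n\delta$. For a root $\alpha$, the number $|\alpha \cdot x^\circ|$ is a
sum of new gaps. So it either lies in $2\delta\ZZ$ or exceeds $10N\delta$.

Obtain $\tilde G$ from $G$ by replacing each $\psi_e$ by its sample on
$\partial e \cdot x^\circ + 2\delta\ZZ$. The function $\tilde G$ is polyhedral and bounded below, so it has a
minimizer. Put
\[
g(z) := \bigl(\tilde G(x^\circ+\delta z) - \tilde G(x^\circ)\bigr)/\delta \qquad (\|z\| \leq 3N).
\]
Each hyperplane $\alpha \cdot (x^\circ+\delta z)=0$ either misses this box or has the form
$\alpha \cdot z \in 2\ZZ$. The breakpoints of the samples also give hyperplanes of this form. Hence $g$ is
affine on the simplices of the Union Jack triangulation. The increment of $g$ along a unit coordinate step is a
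signed sum of sampled slopes and one entry of a greedy vertex. So $g$ can be evaluated efficiently at integral
points, without dividing by $\delta$.

Apply Theorem~\ref{thm:sda1}. If it finds a minimizer $z$, return $x' := x^\circ+\delta z$. Otherwise fail.
A returned point is interior to the box, so it minimizes $\tilde G$ globally. By Lemma~\ref{lem:prox},
$\err(x') \leq n\delta \leq \varDelta/2$. Also $\|x'-x\| \leq (N+2+2n)\delta \leq 5\varDelta$. This proves (R2).
If $\err(x) \leq \varDelta$, then Lemma~\ref{lem:prox} gives a minimizer of $g$ with
$\|z\| \leq N/2+3n \leq N-1$. The vertices of the smallest simplex containing it are integral minimizers of norm
at most $N$. This proves (R1).

{\em The subroutine $\Trial(x,\tau)$.} Let $B$ be the open ball of radius $K^3\tau$ around $x$. It meets only
near walls. Choose near walls $\alpha_k \cdot y = \beta_k$ whose normals form a basis of the span of the normals
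of all near walls. Let $A$ be the orthogonal complement of this span. Let $y_0$ be a greedy vertex for $x$, and put
\[
Q(y) := y_0 \cdot y + \sum_e Q_e(\partial e \cdot y).
\]
The sum runs over the edges that have no near breakpoint wall, and $Q_e$ is the polynomial that agrees with
$\psi_e$ around $\partial e \cdot x$.

Inside $B$, the function $G-Q$ is constant in the directions of $A$. Indeed, the omitted edge terms are constant in
these directions. By ($*$), the gradient of $\hat h$ at a generic point of $B$ differs from $y_0$ by a
combination of normals of near walls.

Let $\varPi$ be the problem of minimizing $Q$ subject to $\alpha_k \cdot y = \beta_k$ for all $k$. We return the
optimal solution $\hat x$ of $\varPi$ that is nearest to $x$ in the Euclidean norm. It is found by solving linear
systems whose matrices consist of constants.

Let $x^*$ be optimal, with $\|x-x^*\| \leq K^2\tau$. Put $\gamma := \gamma(x^*)$, so that
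$\gamma \leq (K^2+1)\tau$. Let $\varPi^*$ be $\varPi$ with each $\beta_k$ replaced by $\alpha_k \cdot x^*$. The
point $x^*$ is a local, and hence a global, optimum of $\varPi^*$. Then $\varPi$ also has an optimum, because a convex
quadratic function that is bounded below on an affine subspace is bounded below on all its translates. By
Lemma~\ref{lem:prox}, every optimum of either problem is within $2n\gamma$ of an optimum of the other.

First take $x^*$ nearest to $x$, so that $\gamma \leq 2\tau$. Then $\varPi$ has an optimum within $5n\tau$ of $x$.
Thus $\|\hat x-x\| \leq 5n^{3/2}\tau$, which gives (T1). For a general $x^*$, let $y$ be an optimum of $\varPi^*$
within $2n\gamma$ of $\hat x$. Since $K\tau+2n(K^2+1)\tau < K^3\tau$, the point $y$ lies in $B$. As $y-x^* \in A$
and $Q(y)=Q(x^*)$, we get $G(y)=G(x^*)$. Hence $\err(\hat x) \leq 2n\gamma$, which gives (T2).

The proposition now follows from Theorem~\ref{thm:scheme}.
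\end{proof}

\paragraph{Proof of Theorem~\ref{thm:BF}.}
Test feasibility by Lemma~\ref{lem:feasible}. Solve (BD) by Proposition~\ref{prop:BD}, and recover an optimal flow
by Lemma~\ref{lem:feasible}. For linear costs, the lexicographically largest optimal flow is a vertex of the
feasible polytope. It is known that such a vertex is half-integral for integral data; see~\cite{HI22}. We recall
the reason. The affine hull of a face of ${\cal D}(h)$ is given by equations with coefficients $0,\pm1$, disjoint
supports, and integral right-hand sides. Substituting $\partial\varphi$ gives an integral system whose columns have
$l_1$-norm at most two, and the basic solutions of such a system are half-integral. \qed

\subsection{Implementation for multiflow}

\begin{Prop}\label{prop:MD}
For a nondegenerate instance, an optimal potential can be found efficiently.
\end{Prop}

We again use Theorem~\ref{thm:scheme}, with $K := 50n^2$. There is a wall for each pair of a nonterminal node $i$
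and a vertex $v$ of $\varGamma$, with slack $d(p_i,v)$. Let $D$ be the diameter of $\varGamma$, which we may assume
to be positive. Start with all nonterminal centers at one vertex and all nonterminal radii equal to $D$. Some optimal
potential has $r \leq D$, so the initial error is at most $2D$. It remains to construct the two subroutines.

\paragraph{The subroutine $\Trial(x,\tau)$.}
Let $x=(p,r)$. If $p_i$ is within $\tau$ of a vertex, choose such a vertex $v_i$, put $I_i := \{v_i\}$, and call $i$
{\em pinned}. Otherwise let $I_i$ be the edge of $\varGamma$ that contains $p_i$. Let $\varPi$ be (MD) restricted to
these segments.

Let $x^*=(p^*,r^*)$ be optimal, with $\dist(x,x^*) \leq K^2\tau$, and put $\gamma := \gamma(x^*)$. If $i$ is not
pinned, then $p_i$ is farther than $K^3\tau$ from every vertex, so $p^*_i \in I_i$. Let $\varPi^*$ be $\varPi$ with
$I_i$ replaced by $\{p^*_i\}$ for the pinned nodes. It contains $x^*$, so all its optimal solutions are optimal for
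(MD). In coordinates, the terms of $\varPi$ and $\varPi^*$ are $2\gamma$-close by (\ref{eqn:anchor}). By
Lemma~\ref{lem:prox}, each optimum of either problem has coordinates within $4n\gamma$ of those of an optimum of the
other. Hence {\em every} optimum $\hat x$ of $\varPi$ has $\err(\hat x) \leq (4n+1)\gamma$, which gives (T2).

Now take $x^*$ nearest to $x$, so that $\gamma \leq 2\tau$. Let $\xi^0$ be the coordinates of $x$ after the pinned
centers have been moved to the vertices $v_i$. The bound above shows that $\varPi$ has an optimum with
$\|\xi-\xi^0\| \leq 9n\tau$. We add this box constraint to $\varPi$ and return an optimal solution. It satisfies (T1).

This problem is solved by Proposition~\ref{prop:BD} with $h=0$, after replacing each inequality constraint by $M$ times
its violation, where $M > 4n\sum_i c_i$. The penalty is exact. Indeed, Lemma~\ref{lem:prox} for indicator functions
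shows that a point with largest violation $\nu$ is within $2n\nu$ of a feasible point. Moving to that point changes
$\sum_i \psi_i(r_i)$ by at most $4n\nu\sum_i c_i$.

\paragraph{The subroutine $\Refine(x,\varDelta)$.}
Let $N$ be $n^2$ times a sufficiently large absolute integer. Put $R := 10N$ and $L := 100N$. To simplify the
notation, we take $2\varDelta/N$ as the unit of length, so that $\varDelta = N/2$. Every rounding below involves only
polynomially many units, and is carried out by comparisons. From $x=(p,r)$ we build an instance of
(\ref{eqn:linear}) of polynomial size.

{\em Tree.} The vertices of $\varGamma$ and the points $p_i$ cut $\varGamma$ into at most $n$ segments. Stretch each
segment of length at most $L$ uniformly, rounding its length up to an even integer. The new metric $d^\sharp$
satisfies $d \leq d^\sharp \leq d+2n$. Next, shorten each longer segment to length $L$ by removing a piece from its
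middle. Subdivide the result into unit edges, and call it $(\tilde\varGamma,\tilde d)$. Its diameter is at most $nL$.

{\em Radii.} Let $\rho_i$ be the largest even integer that is at most $\min\{r_i,R\}$, and put
$o_i := r_i-\rho_i \geq 0$. We write a variable radius as $o_i+t_i$. For terminals, $\rho_s=o_s=t_s=0$.

{\em Edges.} For $ij \in E$, put $\mu_{ij} := o_i+o_j-d^\sharp(p_i,p_j)+\tilde d(p_i,p_j)$. Since $x$ is a potential,
\begin{equation}\label{eqn:mu}
\mu_{ij}+2n \geq \tilde d(p_i,p_j)-\rho_i-\rho_j .
\end{equation}
We claim that $\mu_{ij} \geq 0$. This is clear if no piece was removed between $p_i$ and $p_j$. Otherwise
$\tilde d(p_i,p_j) \geq L > 2R+2n$, and it follows from (\ref{eqn:mu}). Let $\tilde a_{ij}$ be the least even integer
that is at least $\min\{\mu_{ij}+2n,\,nL\}$. It is positive.

{\em Costs.} Let $\psi^\sharp_i$ be the sample of $\psi_i$ on $o_i+2\ZZ$, with its domain starting at the least
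nonnegative point of $o_i+2\ZZ$. It is $3$-close to $\psi_i$ taken with domain $[0,\infty)$. From its first $R$ slopes
to the right of $o_i$, compute numbers $c_{ik} \geq 0$ such that
\[
\psi^\sharp_i(o_i+t)-\psi^\sharp_i(o_i) = \sum_{k=0}^{R-1} 2c_{ik}(t-2k)^+ \qquad (0 \leq t \leq 2R).
\]

The {\em local problem} has variables $p'_i \in \tilde\varGamma$ and $t_i \geq 0$, with the terminals fixed:
\begin{equation}\label{eqn:local}
\mbox{Minimize } \sum_{i,k} 2c_{ik}(t_i-2k)^+ \quad \mbox{subject to} \quad
\tilde d(p'_i,p'_j) \leq t_i+t_j+\tilde a_{ij} \ \ (ij \in E).
\end{equation}
By (\ref{eqn:mu}) and the bound on the diameter, $(p,\rho)$ is feasible for it.

Let $U$ be the set of $(p',t)$ with $\tilde d(p'_i,p_i)<5N$ and $|t_i-\rho_i|<5N$ for all $i$. Since $5N<L/2$, no
removed piece lies between $p_i$ and $p'_i$. We may therefore regard $p'_i$ as a point of $\varGamma$, and identify
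$(p',t) \in U$ with $(p',o+t)$.

\begin{Lem}\label{lem:local}
There is an $O(n)$-perturbation of {\rm (MD)} that has the same feasible solutions in $U$ as
{\rm (\ref{eqn:local})}. Its objective agrees with that of {\rm (\ref{eqn:local})} on these solutions, up to an
additive constant.
\end{Lem}
\begin{proof}
Use the metric $d^\sharp$ and the functions $\psi_i^\sharp$. In $U$, the removed pieces between $p'_i$ and $p'_j$ are
the same as those between $p_i$ and $p_j$. Hence
\[
d^\sharp(p'_i,p'_j)-(o_i+t_i)-(o_j+t_j) = \tilde d(p'_i,p'_j)-t_i-t_j-\mu_{ij}.
\]
If $\mu_{ij}+2n \leq nL$, put $\sigma_{ij} := \tilde a_{ij}-\mu_{ij} \in [2n,2n+2]$. Then the two constraints for $ij$
are identical. Otherwise put $\sigma_{ij} := 2n$. Then both constraints hold whenever $t \geq 0$, because
$\tilde d \leq nL$.

If $r_i \leq R$, then $o_i<2$, and the domain of $\psi^\sharp_i$ is given by $t_i \geq 0$. If $r_i>R$, then $t_i>5N$
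throughout $U$, and neither lower bound is active. The objectives agree because $t_i < 2R$ in $U$.
\end{proof}

\begin{Lem}\label{lem:solve}
There is an efficient algorithm that either fails, or finds an optimal solution $(p',t)$ of {\rm (\ref{eqn:local})}
with $\tilde d(p'_i,p_i) \leq N+2$ and $|t_i-\rho_i| \leq N+2$ for all $i$. It does not fail if some optimal solution
is within distance $N-1$ of $(p,\rho)$.
\end{Lem}
\begin{proof}
Replace each nonterminal node $i$ by copies $i_k$ $(0 \leq k<R)$ of capacity $c_{ik}$. A terminal has one copy, with
$k=0$. For $ij \in E$, join $i_k$ and $j_l$ by an edge of cost $\tilde a_{ij}+2k+2l$. This is an instance of
(\ref{eqn:linear}) on $\tilde\varGamma$.

A solution $(p',t)$ of (\ref{eqn:local}) lifts to a solution of the same value, in which $i_k$ has center $p'_i$ and
radius $(t_i-2k)^+$. Lifting does not increase distances. Conversely, given a solution of the new instance with radii
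$r_{ik}$, put $t_i := \min_k (r_{ik}+2k)$, and let $p'_i$ be the center of a minimizing copy. This is feasible for
(\ref{eqn:local}), and its value is no larger, since $(t_i-2k)^+ \leq r_{ik}$. Thus both maps preserve optimality.

Apply Theorem~\ref{thm:sda2} to the lift of $(p,\rho)$, which is a grid solution, and map the output back. At the start,
$\min_k(r_{ik}+2k)=\rho_i$. The bounds on $(p',t)$ follow.

For the last assertion, it suffices to show that every optimal solution of the new instance is within distance one of
an optimal grid solution. Confine each center to a unit edge $[u,w]$ that contains it, with all the ends $u$ in the same
color class of $\tilde\varGamma$. Use the coordinates $\xi_u$ and $\xi_w-1$ for each copy. Since the edge-costs are even,
(\ref{eqn:anchor}) shows that each constraint in two variables has an even right-hand side. So do the conditions
$0 \leq \xi_u-(\xi_w-1) \leq 2$ and $\xi_u+(\xi_w-1) \geq 0$. The constraints in one variable have integral right-hand
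sides. Hence the feasible set is a union of simplices of the Union Jack triangulation. As the objective is linear, the
vertices of the smallest simplex containing the given solution are optimal. They are integral, and integral
coordinates describe grid solutions.
\end{proof}

The subroutine $\Refine$ runs the algorithm of Lemma~\ref{lem:solve}, and fails if that algorithm fails. Otherwise it
returns the centers $p'_i$ with the nonterminal radii $o_i+t_i+2n+2$. This is a potential $x'$, because
$d \leq d^\sharp$ and $\sigma_{ij} \leq 2n+2$.

We verify (R2). The solution $(p',t)$ lies in the open set $U$. By Lemma~\ref{lem:local}, it is a local, and hence a
global, optimum of the perturbation. Proposition~\ref{prop:tree} gives $\err(x') = O(n^2)$, which is at most
$N/4=\varDelta/2$ by the choice of $N$. Also $\dist(x,x') \leq 2(N+2)+2n+2 \leq 5\varDelta$.

We verify (R1). Suppose that $\err(x) \leq N/2$. By Proposition~\ref{prop:tree}, the perturbation has an optimal solution
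within $N/2+O(n^2) \leq N-1$ of $x$, measured with $d^\sharp$. This solution lies in $U$. By Lemma~\ref{lem:local}, it
is a local, and hence a global, optimum of (\ref{eqn:local}). So the algorithm of Lemma~\ref{lem:solve} does not fail.
This completes the proof of Proposition~\ref{prop:MD}. \qed

\paragraph{Proof of Theorem~\ref{thm:MF}.}
Add a symbolic $\epsilon>0$ to every $a_i$. Replace each vertex of $\varGamma$ of degree greater than three by a trivalent
tree with edges of length $\epsilon$; a finite perturbation of this kind is used in~\cite{H18}. The new instance is
nondegenerate. Proposition~\ref{prop:MD} and Lemma~\ref{lem:recover} give a potential and a multiflow that are affine in
$\epsilon$, and that have equal objective values for all small $\epsilon>0$. Setting $\epsilon=0$ gives feasible solutions
of the original (MD) and (MF) with equal values. Both are therefore optimal. \qed

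\paragraph{Proof of Corollary~\ref{cor:harmonic}.}
Make the prescribed points vertices of $\varGamma$, and let $D$ be its diameter. Take the incidence graph of the hypergraph
as the network, with the prescribed vertices as terminals. Give a hyperedge $H$ the cost $t^2/(4w_H)$ and the capacity
$c_H := 4w_HD$. Then $\psi_H(r) = 4w_Hr^2$ for $0 \leq r \leq D$. Give each remaining vertex $v$ zero cost and a capacity
$c_v > \sum_{H \ni v} c_H$.

An optimal potential has $r_v=0$. Otherwise, setting $r_v$ to zero and adding its old value to $r_H$ for all $H \ni v$ would
lower the objective. Given the points $p_v$, the least feasible $r_H$ is $(\diam p(H))/2$. So (MD) minimizes
$\sum_H w_H (\diam p(H))^2$, and Theorem~\ref{thm:MF} applies. \qed

\paragraph{Proof of Corollary~\ref{cor:max}.}
Let $\varGamma$ be a star with leaves $q_s$ and with edges of a symbolic large length $M$. The algorithm of
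Theorem~\ref{thm:MF} is efficient, so it returns a multiflow that is affine in $M$ and optimal for all large $M$. Multiflows
are bounded, so this multiflow does not depend on $M$. It therefore has the maximum total flow-value, and the least cost
among the multiflows of that value. \qed

\begin{thebibliography}{99}

\bibitem{ACEP20}
F. Ardila, F. Castillo, C. Eur, and A. Postnikov,
Coxeter submodular functions and deformations of Coxeter permutahedra,
{\em Advances in Mathematics} {\bf 365} (2020), 107039.

\bibitem{BK12}
M. A. Babenko and A. V. Karzanov,
Min-cost multiflows in node-capacitated undirected networks,
{\em Journal of Combinatorial Optimization} {\bf 24} (2012), 202--228.

\bibitem{DFL76}
P. M. Dearing, R. L. Francis, and T. J. Lowe,
Convex location problems on tree networks,
{\em Operations Research} {\bf 24} (1976), 628--642.

\bibitem{FT87}
A. Frank and \'E. Tardos,
An application of simultaneous Diophantine approximation in combinatorial optimization,
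{\em Combinatorica} {\bf 7} (1987), 49--65.

\bibitem{Fuji80}
S. Fujishige,
Lexicographically optimal base of a polymatroid with respect to a weight vector,
{\em Mathematics of Operations Research} {\bf 5} (1980), 186--196.

\bibitem{FujiBook}
S. Fujishige,
{\em Submodular Functions and Optimization}, 2nd edition, Elsevier, 2005.

\bibitem{Fuji14}
S. Fujishige,
Bisubmodular polyhedra, simplicial divisions, and discrete convexity,
{\em Discrete Optimization} {\bf 12} (2014), 115--120.

\bibitem{FRZ89}
S. Fujishige, H. R\"ock, and U. Zimmermann,
A strongly polynomial algorithm for minimum cost submodular flow problems,
{\em Mathematics of Operations Research} {\bf 14} (1989), 60--69.

\bibitem{FZ92}
S. Fujishige and X. Zhang,
New algorithms for the intersection problem of submodular systems,
{\em Japan Journal of Industrial and Applied Mathematics} {\bf 9} (1992), 369--382.

\bibitem{GS90}
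F. Granot and J. Skorin-Kapov,
Towards a strongly polynomial algorithm for strictly convex quadratic programs:
an extension of Tardos' algorithm,
{\em Mathematical Programming} {\bf 46} (1990), 225--236.

\bibitem{GS92}
M. Gromov and R. Schoen,
Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one,
{\em Publications Math\'ematiques de l'IH\'ES} {\bf 76} (1992), 165--246.

\bibitem{H13}
H. Hirai,
Half-integrality of node-capacitated multiflows and tree-shaped facility locations on trees,
{\em Mathematical Programming} {\bf 137} (2013), 503--530.

\bibitem{H15}
H. Hirai,
L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem,
{\em Discrete Optimization} {\bf 18} (2015), 1--37. arXiv:1411.4444.

\bibitem{H18}
H. Hirai,
A dual descent algorithm for node-capacitated multiflow problems and its applications,
{\em ACM Transactions on Algorithms} {\bf 15} (2018), Article 15. arXiv:1508.07065.

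\bibitem{HI22}
H. Hirai and M. Ikeda,
A cost-scaling algorithm for minimum-cost node-capacitated multiflow problem,
{\em Mathematical Programming} {\bf 195} (2022), 149--181. arXiv:1909.01599.

\bibitem{HS90}
D. S. Hochbaum and J. G. Shanthikumar,
Convex separable optimization is not much harder than linear optimization,
{\em Journal of the ACM} {\bf 37} (1990), 843--862.

\bibitem{Iwata97}
S. Iwata,
A capacity scaling algorithm for convex cost submodular flows,
{\em Mathematical Programming} {\bf 76} (1997), 299--308.

\bibitem{MF10}
S. T. McCormick and S. Fujishige,
Strongly polynomial and fully combinatorial algorithms for bisubmodular function minimization,
{\em Mathematical Programming} {\bf 122} (2010), 87--120.

\bibitem{Megiddo79}
N. Megiddo,
Combinatorial optimization with rational objective functions,
{\em Mathematics of Operations Research} {\bf 4} (1979), 414--424.

\bibitem{MurotaBook}
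K. Murota,
{\em Discrete Convex Analysis}, SIAM, 2003.

\bibitem{Vegh16}
L. A. V\'egh,
A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives,
{\em SIAM Journal on Computing} {\bf 45} (2016), 1729--1761.

\end{thebibliography}

\end{document}
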